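# Double machine learning under nonignorable sample selection: minimax rates and the failure of the $n^{-1/4}$ rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate machine learners must be for root-$n$ estimation of treatment effects when sample selection depends on unobservables and an instrument for selection is available. We assume bounded outcomes, overlap, and a selection probability whose density given the covariates is bounded above and below on an interval. The outcome regression and the treatment propensity score have Hölder orders $\beta\ge1$ and $\gamma\ge0$ in the selection probability, and their dependence on the covariates is unrestricted. If the learners have error $\varepsilon\ge n^{-1/2}$ in prediction tasks defined on the observed data, the minimax risk is of order $n^{-1/2}+\varepsilon^\kappa$, where
$$\kappa=\min\Big\{2-\frac1{\max(\beta,1+\gamma)},\ \frac{2(\beta+\gamma)}{2+\gamma}\Big\}.$$
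Since $\kappa<2$, the familiar condition $\varepsilon=o(n^{-1/4})$ is insufficient for every estimator and every finite degree of smoothness. The threshold is $n^{-1/3}$ for $(\beta,\gamma)=(2,0)$. Without smoothness assumptions, no estimator improves on the order of the learners' own error. We construct an estimator that attains the minimax rate. For $\beta>1$, it is asymptotically normal when the learners converge faster than the threshold.

## 1 Introduction

Wages are observed only for those who work, and test scores only for those who sit the test. If such selection is related to unobserved determinants of the outcome, the standard remedy is to condition on the selection probability and to use an instrument to vary it (Heckman, 1979; Ahn and Powell, 1993; Das, Newey and Vella, 2003). Bia, Huber and Lafférs (2024), henceforth BHL, proposed combining this control function with the double machine learning (DML) framework of Chernozhukov et al. (2018). When outcomes are missing at random, DML turns learner errors of order $\varepsilon$ into a bias of order $\varepsilon^2$, so $\varepsilon=o(n^{-1/4})$ permits root-$n$ inference. BHL sought the same guarantee under nonignorable selection.

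This paper shows that no estimator has this guarantee, and finds the guarantee that is attainable. We work with bounded outcomes, overlap, a density condition on the selection probability, and Hölder smoothness in that probability only. Learners are judged on prediction tasks that can be carried out with the observed data. Under these conditions we obtain three results.

1. The minimax risk is of order $n^{-1/2}+\varepsilon^\kappa$, with $\kappa<2$ as in the abstract. Root-$n$ estimation is possible exactly when $\varepsilon=O(n^{-1/(2\kappa)})$.
2. The lower bound allows any number of further regressions of the same accuracy. The threshold is unchanged in a randomized trial with a constant treatment effect.
3. A cross-fitted estimator attains the bound. It needs no assumption on how well derivatives are learned.

The obstacle is that the control function is not observed. Correcting for its estimation error requires the slope of the outcome regression in the selection probability. This slope is learned more slowly than the regression itself, and high-dimensional covariates can hide a correlation between its error and the first-stage error.

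One related strand of the literature concerns generated regressors. Hahn and Ridder (2013) derived the derivative correction in the influence function; see also Mammen, Rothe and Schienle (2012). Escanciano and Pérez-Izquierdo (2026) build orthogonal moments for general machine-learned regressors. Pan and Zhang (2024) do so for a partially linear selection model, and their remainder bound contains the product of a first-stage error and a derivative error.

Closest to our setting, Dolgikh and Potanin (2026) point out that the BHL score for nonignorable selection is not Neyman orthogonal in the selection probability. They supply the missing derivative terms and prove asymptotic normality under conditions on the nuisance estimates. Our score has the same limit as theirs. These papers give sufficient conditions for particular estimators. To our knowledge, they leave open whether the additional remainder can be avoided.

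A second strand studies structure-agnostic minimax risk, introduced by Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2025) show that the second-order rates of DML are optimal for a broad class of linear functionals of regressions. Bonvini et al. (2024) add smoothness restrictions to this framework, and Gu et al. (2026) separate approximation error from stochastic error. These results do not cover a control function model such as ours. Our lower bound uses the standard method of testing against a mixture, as in Robins et al. (2009) and Cai and Guo (2017), with new least favorable designs. One of our weighting steps adapts minimax balancing (Kallus, 2020; Hirshberg and Wager, 2021).

Section 2 states the model. Section 3 gives the minimax rate and its consequences. Section 4 presents the estimator, and Section 5 concludes. All proofs are in the appendices.

## 2 Identification under nonignorable nonresponse

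We observe $n$ i.i.d. copies of $O=(D,X,Z,S,SY)$. Here $D\in\{0,1\}$ is the treatment, $X$ the covariates, $Z$ the instruments and $S$ the selection indicator. The outcome is $Y=Y(D)$. Write $W=(D,X,Z)$. The dimensions of $X$ and $Z$ are unrestricted.

**Assumption 1 (instrument for selection).** $Y(0),Y(1)\in[0,1]$ and $S=1\{V\le\pi(W)\}$, where $V$ is uniform on $(0,1)$ given $X$ and $(Y(0),Y(1),V)\perp(D,Z)\mid X$.

This is the threshold crossing model of BHL, with the independence conditions stated jointly. Define
$$\Pi=\pi(W),\qquad q_d(x,v)=E[Y(d)1\{V\le v\}\mid X=x],\qquad \mu_d(x,v)=q_d(x,v)/v .$$
Then $E[S\mid W]=\Pi$ and $E[SY(d)\mid W]=q_d(X,\Pi)$. In particular, $E[Y\mid W,S=1]=\mu_D(X,\Pi)$.

Fix $c\in(0,1/4]$ and put $J=[c,1]$.

**Assumption 2 (instrument strength and common support).** Given $X=x$, $\Pi$ has a density $f(x,\cdot)$ that lies in $[c,1/c]$ on a compact interval $I(x)\subset J$ and vanishes elsewhere. The score $p_d(x,v)=\Pr(D=d\mid X=x,\Pi=v)$ has a version on $J$ with values in $[c,1-c]$.

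The interval $I(x)$ is unknown, and its length is at least $c$.

For $a>0$ and $k=\lceil a\rceil-1$, let $\|u\|_{C^a}$ be the maximum of the sup norms of $u,\dots,u^{(k)}$ on $J$ and the Hölder constant of order $a-k$ of $u^{(k)}$. Let $\|u\|_{C^0}$ be the sup norm. Fix $\beta\ge1$, $\gamma\ge0$ and $L\ge2$.

**Assumption 3 (smoothness in the control function).** $\|q_d(x,\cdot)\|_{C^\beta}\le L$ and $\|p_d(x,\cdot)\|_{C^\gamma}\le L$ for all $d$ and $x$.

For $(\beta,\gamma)=(1,0)$ this assumption holds automatically, because $q_d(x,\cdot)$ is always 1-Lipschitz.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. The target $\theta$ is either of the two parameters studied by BHL:
$$\Delta_{S=1}=\frac{E[q_1(X,\Pi)-q_0(X,\Pi)]}{E[S]},\qquad \Delta=E[\mu_1(X,\Pi)-\mu_0(X,\Pi)].$$
The first equals $E[Y(1)-Y(0)\mid S=1]$. The second equals the average treatment effect if $E[Y(1)-Y(0)\mid X,V]$ does not depend on $V$. If this conditional mean is constant, we speak of a *constant effect*, and both parameters equal that constant.

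Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ in finite-sample bounds hide constants that depend only on $(\beta,\gamma,L,c)$. The constant $\varepsilon_0>0$ is sufficiently small and depends on the same quantities. We write
$$b=\max(\beta,1+\gamma),\qquad \kappa=\min\Big\{2-\frac1b,\ \frac{2(\beta+\gamma)}{2+\gamma}\Big\}.$$

## 3 The accuracy required of the machine learners

A second-stage learner is trained on an estimate of $\Pi$, not on $\Pi$ itself. We therefore measure each learner against the target of its own training problem. An independent sample supplies $\hat\eta=(\hat\pi,\hat m,\hat k)$, which we treat as fixed:

- $\hat\pi$ estimates $\pi$ and is rounded to a finite set $\mathcal T\subset J$. We write $T=\hat\pi(W)$.
- $\hat m$ takes values in $[0,1]$ and estimates $m(D,X,T)=E[SY\mid D,X,T]$.
- $\hat k(\cdot,\cdot\mid x)$ is a probability vector that estimates $k(d,t\mid x)=\Pr(D=d,T=t\mid X=x)$.

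Their joint error is defined by
$$\operatorname{err}(\hat\eta,P)^2=E(T-\Pi)^2+E\big[(\hat m-m)^2(D,X,T)\big]+E\sum_{d,t}\Big(\sqrt{\hat k(d,t\mid X)}-\sqrt{k(d,t\mid X)}\Big)^2. \tag{1}$$
The first two terms are excess squared-error risks. The third is at most the excess log loss of the classifier $\hat k$. None of the fitted functions needs to be smooth.

The structure-agnostic minimax risk is
$$R_n(\varepsilon)=\sup_{\hat\eta}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P:\ \operatorname{err}(\hat\eta,P)\le\varepsilon}E_P|\hat\theta-\theta(P)|,$$
where the outer supremum also runs over the dimensions of $X$ and $Z$.

**Theorem 1.** *Under Assumptions 1–3, for either target and $n^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$R_n(\varepsilon)\asymp n^{-1/2}+\varepsilon^\kappa .$$

The following table lists some cases.

| Smoothness | Risk beyond $n^{-1/2}$ | Root-$n$ threshold for $\varepsilon$ |
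|---|---|---|
| $\beta=1,\ \gamma=0$ (none assumed) | $\varepsilon$ | $n^{-1/2}$ |
| $\beta=\gamma=1$ | $\varepsilon^{4/3}$ | $n^{-3/8}$ |
| $\beta=2,\ \gamma\le1$ | $\varepsilon^{3/2}$ | $n^{-1/3}$ |
| $\beta=\gamma=2$ | $\varepsilon^{5/3}$ | $n^{-3/10}$ |
| $\beta\ge2$, any $\gamma$ | $\varepsilon^{2-1/b}$ | $n^{-b/(4b-2)}$ |

The lower bound does not depend on our choice of three learners. For a law $\bar P$, let $\mathcal N(\bar P,\varepsilon)$ consist of those $P\in\mathcal P$ that give $W$ the same law as $\bar P$ and satisfy
$$dP/d\bar P\ge\tfrac12,\qquad \chi^2(P,\bar P)=E_{\bar P}(dP/d\bar P-1)^2\le\varepsilon^2 .$$

**Theorem 2.** *Let $n\ge1$ and $0<\varepsilon\le\varepsilon_0$. Each of (a) and (b) holds for both targets and for some $\bar P\in\mathcal P$ with binary outcomes, under which $D$ is a fair coin independent of $(X,Z)$.*

*(a) $\displaystyle\inf_{\hat\theta}\sup_{P\in\mathcal N(\bar P,\varepsilon)}E_P|\hat\theta-\theta(P)|\gtrsim\min(\varepsilon,n^{-1/2})+\varepsilon^\kappa$.*

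*(b) With the supremum restricted to laws with a constant effect, the same quantity is $\gtrsim\min\{\varepsilon^\kappa,\ n^{-1/2}\varepsilon^{-1/(2b)}\}$.*

*(c) For every $\bar P$, every $P\in\mathcal N(\bar P,\varepsilon)$, every response $G(O)\in[0,1]$ and every feature vector $\Phi(O)$,*
$$\big\|E_{\bar P}[G\mid\Phi]-E_P[G\mid\Phi]\big\|_{L^2(P)}\le\sqrt2\,\varepsilon .$$

By (c), a learner that answers every regression request with the regression under $\bar P$ has error $O(\varepsilon)$ throughout the neighborhood. The estimators in (a) already know $\bar P$. Hence recalibration, nested cross-fitting and further adaptively chosen regressions of this accuracy cannot improve the rate.

**Corollary 1.** *Let $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$. Then $R_n(\varepsilon_n)=O(n^{-1/2})$ if and only if $\varepsilon_n=O(n^{-1/(2\kappa)})$. The same equivalence holds in the submodel with a constant effect.*

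The two terms in $\kappa$ have different sources. For the first, let the errors in $\pi$ and $\mu_d$ both have amplitude $\varepsilon$ and oscillate in the control function with wavelength $h$. Their interaction mimics a treatment effect of size $\varepsilon^2/h$, and smoothness permits $h=\varepsilon^{1/b}$. For the second, let the first-stage error be a rare jump with conditional mean zero. It then creates a Jensen gap wherever $q_d$ is strongly curved. This second mechanism can dominate only if $\beta<2$.

Assumption 11(d) of BHL (in the numbering of the arXiv version) measures the second-stage estimates against their targets at the true $\Pi$. Without smoothness beyond $\beta=1$, that condition is also insufficient.

**Corollary 2.** *Let $(\beta,\gamma)=(1,2)$. For all large $n$ there are fixed functions $\hat\pi,\hat\mu_d,\hat p_d$ and a family of constant-effect laws in $\mathcal P$ such that, with $\hat\Pi=\hat\pi(W)$,*
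$$\|\hat\Pi-\Pi\|_2+\|\hat\mu_d(X,\hat\Pi)-\mu_d(X,\Pi)\|_2+\|\hat p_d(X,\hat\Pi)-p_d(X,\Pi)\|_2\lesssim n^{-3/10}$$
*throughout the family, while every estimator has maximal risk $\gtrsim n^{-9/20}$.*

All products of these errors are $o(n^{-1/2})$. No change of score can therefore deliver uniform root-$n$ consistency from those product conditions alone. The results of BHL under missingness at random are not affected.

## 4 Estimation with K-fold cross-fitting

It suffices to estimate $\Psi_d=E[w(\Pi)q_d(X,\Pi)]$, with $w(v)=1/v$ for $\Delta$ and $w(v)=1$ for $\Delta_{S=1}$. Put $D_d=1\{D=d\}$ and $\alpha_d=w/p_d$. Primes denote derivatives in $v$, set to zero where they do not exist.

For a function $u$ and a signed measure $G$ on $J$, define
$$\|u\|_H^2=\int_J(u^2+u'^2),\qquad \|G\|_*=\sup_{\|u\|_H\le1}\int u\,dG .$$
Let $\hat K_d$ put mass $\hat k(d,t\mid x)$ on each $t\in\mathcal T$, and let $\hat K=\hat K_0+\hat K_1$.

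**Algorithm 1: Estimation of $\Psi_d$.** Steps 1–3 are one-dimensional problems, solved separately for each $x$. We suppress $x$.

1. *Outcome function.* Let $\hat q_d$ minimize $\sum_t\hat k(d,t)\{\hat m(d,t)-u(t)\}^2$ over $\|u\|_{C^\beta}\le L$.

2. *Weights.*

   (a) If $\beta\ge1+\gamma$, let $\hat\alpha_d$ minimize
   $$\|\tilde\alpha\hat K_d-w\hat K\|_*^2+\varepsilon^2\int\tilde\alpha^2\,d\hat K_d\quad\text{over }\tilde\alpha:\mathcal T\to[0,c^{-2}].$$

   (b) If $\beta<1+\gamma$, let $(I^*,f^*,p^*_0,p^*_1)$ minimize $\sum_d\|\hat K_d-F^*_d\|_*$, where $F_d^*(dv)=p_d^*f^*\,dv$, over all intervals, densities and scores allowed by Assumptions 2 and 3. Set $\hat\alpha_d=w/p_d^*$.

3. *Smoothing.* If $\beta\ge\min(2,1+\gamma)$, set $g=\hat q_d$. Otherwise let $g$ be the smoothed version of $\hat q_d$ constructed in Lemma 6, with bandwidth of order $\varepsilon^{2/(2+\gamma)}$. Set $\hat e=\hat\alpha_d'\cdot(\hat q_d-g)$ if $\beta<2<\gamma$, and $\hat e=0$ otherwise.

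4. *Score.* Let $\hat\Psi_d$ be the sample mean of
$$\hat\psi_d=(wg)(T)+(wg)'(T)(S-T)+D_d\hat\alpha_d(T)\{SY-g(T)-g'(T)(S-T)\}+D_d\hat e(T)(S-T).$$

Set $\hat\Delta=\hat\Psi_1-\hat\Psi_0$ and $\hat\Delta_{S=1}=(\hat\Psi_1-\hat\Psi_0)/\max(\bar S,c)$, each with its own $w$, where $\bar S$ is the sample mean of $S$.

All criteria are continuous on compact metrizable sets, with the weak-* topology for $f^*$ and the uniform topology for Hölder balls. Minimizers therefore exist and can be chosen measurably in $x$.

Step 2 replaces the usual regression of $D$ on $(X,T)$. That regression need not approximate $p_d$, because an arbitrarily small first-stage error can make $T$ reveal $D$.

**Theorem 3.** *Under Assumptions 1–3, if $\operatorname{err}(\hat\eta,P)\le\varepsilon\le\varepsilon_0$, then $|E\hat\psi_d-\Psi_d|\lesssim\varepsilon^\kappa$. Both estimators satisfy $E|\hat\theta-\theta|\lesssim n^{-1/2}+\varepsilon^\kappa$.*

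For inference, divide the sample into a fixed number $K$ of equal folds. Evaluate the scores in each fold with learners trained on the remaining folds, and average over the whole sample. Define, with $X$ suppressed,
$$\psi_d=(wq_d)(\Pi)+(wq_d)'(\Pi)(S-\Pi)+D_d\alpha_d(\Pi)\{SY-q_d(\Pi)-q_d'(\Pi)(S-\Pi)\}.$$

**Theorem 4.** *Let $\beta>1$ and fix $P\in\mathcal P$. Run Algorithm 1 with $\varepsilon=\varepsilon_n=o(n^{-1/(2\kappa)})$, and suppose that $\operatorname{err}(\hat\eta,P)=o_P(\varepsilon_n)$ in every fold. Then*
$$\hat\Psi_d=\frac1n\sum_{i=1}^n\psi_d(O_i)+o_P(n^{-1/2}).$$
*Consequently $\sqrt n(\hat\theta-\theta)\to N(0,\sigma^2)$. Here $\sigma^2=\operatorname{Var}(\psi_1-\psi_0)$ for $\Delta$, and $\sigma^2=\operatorname{Var}(\psi_1-\psi_0-S\Delta_{S=1})/E[S]^2$ for $\Delta_{S=1}$. The sample analogues of these variances are consistent.*

## 5 Conclusion

Nonignorable selection changes the order of accuracy that debiasing can deliver. Under Assumptions 1–3, learner errors of order $\varepsilon$ leave an error of order $\varepsilon^\kappa$ with $\kappa<2$, and this order is attainable. Root-$n$ inference from learners slower than $n^{-1/(2\kappa)}$ needs further information, such as a separate guarantee for derivatives or restrictions on how the covariates enter.

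Our estimator uses $(\beta,\gamma,L,c)$ and a bound on the learners' error, and we have not studied adaptation or computation. In the constant-effect submodel we have determined the root-$n$ threshold, but not the exact risk for all larger $\varepsilon$.

# Appendices

## A Proofs of the lower bounds

### A.1 Proof of Theorem 2

**Common setup.** Let $D$ be a fair coin and let $Z_0$ be independently uniform on $I=[1/4,3/4]$. Let $U_1,\dots,U_M$ be independent uniform angles, independent of $(D,Z_0)$, where $M\ge100\,e^{n\varepsilon^2}$.

We specify each law through $\Pi$ and $\mu_d$. Outcomes are binary, with
$$\Pr(Y(d)=1\mid X,V=v)=\partial_v\{v\mu_d(X,v)\}. \tag{2}$$
Given $W$, the pair $(S,SY)$ then takes three values, with probabilities $1-\Pi$, $\Pi\mu_D$ and $\Pi(1-\mu_D)$. In all our designs these probabilities are bounded away from zero.

Call a function *$h$-smooth* if its $k$th derivative is $O(h^{-k})$ for every fixed $k\ge0$. Its $C^a$ norm is then $O(h^{-a})$. Let $\zeta$ be an $h$-smooth function with values in $[0,1]$ that equals one on $[1/4+9h,3/4-9h]$ and vanishes outside $[1/4+8h,3/4-8h]$. Let $\lambda>0$ be a small constant.

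We give two designs. Each consists of laws $P_1,\dots,P_M,\bar P$ and a number $\tau>0$ with the following properties.

- **(P1)** All these laws belong to $\mathcal P$, and each $P_j$ has constant effect $-\tau$.
- **(P2)** Under $P_j$, the law of $(S,SY)$ given $W$ depends only on $(D,Z_0,U_j)$. Its average over $U_j$ is the conditional law under $\bar P$.
- **(P3)** Under $\bar P$, $\Pi=Z_0$. The outcome regressions satisfy $|\bar\mu_1-\bar\mu_0|\le\tau$, and they coincide where $\zeta=1$.
- **(P4)** $P_j\in\mathcal N(\bar P,\varepsilon)$ and $\tau\lesssim\lambda\varepsilon$.

**Design I: a hidden phase.** Let $X=(U_1,\dots,U_M)$ and $Z=Z_0$. Set
$$h=\varepsilon^{1/b},\qquad \nu=\lambda\varepsilon/h,\qquad 0<A\le\lambda\varepsilon .$$
Then $A\le\lambda h^\beta$ and $\nu\le\lambda h^\gamma$. For a uniform angle $\vartheta$, put $\mathcal J(y)=E[\cos\vartheta\,\sin(y\cos\vartheta)]$. On $[0,1]$ this function is increasing and of order $y$.

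Let $\tau=A\mathcal J(\nu)$, and define $P_j$ by
$$\Pi=Z_0+D\,h\nu\,\zeta(Z_0)\cos(Z_0/h+U_j),\qquad \mu_d(X,v)=\tfrac12+A\sin(v/h+U_j)-\tau d .$$

Given $Z_0=z$, the angle $\vartheta=z/h+U_j$ is uniform. The addition formula and the sign symmetries of $\sin\vartheta$ and $\cos\vartheta$ give
$$E\sin(\vartheta+y\cos\vartheta)=\mathcal J(y),\qquad E[\cos\vartheta\,\sin(\vartheta+y\cos\vartheta)]=0 .$$
In arm $d$, the averages of $\Pi$ and $\Pi\mu_d(X,\Pi)$ over $U_j$ are therefore $z$ and $z\bar\mu_d(z)$, where
$$\bar\mu_d(z)=\tfrac12+d\{A\mathcal J(\nu\zeta(z))-\tau\}.$$
This defines $\bar P$ and proves (P2) and (P3).

In the treated arm, $z\mapsto\Pi$ is a diffeomorphism of $I$ that equals the identity near the endpoints. Its derivative, and that of its inverse, has the form $1+\nu\times(h\text{-smooth})$. Hence $f-2$ on $I$ and $p_d-1/2$ are $\nu$ times $h$-smooth functions, where we set $p_d=1/2$ outside $I$. Likewise, $\mu_d-1/2$ and $\bar\mu_d-1/2$ are $A$ times $h$-smooth functions. For small $\lambda$, Assumptions 2 and 3 follow, and (2) equals $1/2+O(\lambda)$. This proves (P1).

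The conditional probabilities under $P_j$ and $\bar P$ differ by $O(\lambda\varepsilon)$ uniformly, which gives (P4). At the largest permitted $A$, we have $\tau\asymp\varepsilon^{2-1/b}$.

**Design II: rare jumps.** Let $X$ be constant and $Z=(Z_0,U_1,\dots,U_M)$. Set
$$h=\varepsilon^{2/(2+\gamma)},\qquad \nu=\lambda h^\gamma,\qquad 0<A\le\lambda h^\beta,\qquad\tau=A\nu .$$
Let $\rho$ be the density of the sum of two independent variables, each uniform on one period of the cosine centered at zero. It is even and supported in $[-7,7]$. Its Fourier transform has double zeros at the nonzero integers, so
$$\int\xi^k e^{il\xi}\rho(\xi)\,d\xi=0\qquad(k=0,1;\ l=1,2). \tag{3}$$

Under $P_j$, use $U_j$ to generate a pair $(N,\xi)$ as a measurable function of $(D,Z_0,U_j)$. Given $D=d$ and $Z_0=z$, its components are independent, $N$ is Bernoulli with mean $\nu\zeta(z)$, and $\xi$ has density
$$\rho(\xi)\{1+(2d-1)\cos(z/h+\xi)\}.$$
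Put
$$\Pi=Z_0+hN\xi,\qquad \mu_d(v)=\tfrac12+A\cos(v/h)-\tau d .$$

By (3), the density of $\xi$ integrates to one, $E\xi=0$, and $E[(z+h\xi)\cos(z/h+\xi)]=(d-\frac12)z$. The averages of $\Pi$ and $\Pi\mu_d(\Pi)$ are thus $z$ and $z\bar\mu_d(z)$, where
$$\bar\mu_d(z)=\tfrac12+A\{1-\nu\zeta(z)\}\cos(z/h)+\tau\zeta(z)(d-\tfrac12)-\tau d .$$
Since $\bar\mu_1-\bar\mu_0=\tau(\zeta-1)$, (P2) and (P3) hold.

Let $\tilde\zeta$ be the convolution of $\zeta$ with $h^{-1}\rho(\cdot/h)$. It is $h$-smooth and supported inside $I$. Under $P_j$, on $I$,
$$f=2(1-\nu\zeta+\nu\tilde\zeta),\qquad p_1(v)=\tfrac12+\nu\tilde\zeta(v)\cos(v/h)/f(v).$$
So (P1) follows as in Design I.

The conditional probabilities under $P_j$ and $\bar P$ differ by $O(A\nu)$ if $N=0$ and by $O(h)$ if $N=1$. Hence $\chi^2(P_j,\bar P)\lesssim\nu h^2=\lambda\varepsilon^2$, and the likelihood ratio exceeds $1/2$ for small $\varepsilon_0$. Also $\tau\le\lambda^2h^{\beta+\gamma}\le\lambda^2\varepsilon$. This proves (P4). At the largest permitted $A$, we have $\tau\asymp\varepsilon^{2(\beta+\gamma)/(2+\gamma)}$.

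**Part (a).** Take the design whose exponent equals $\kappa$, with the largest permitted $A$. Put $L_j=dP_j/d\bar P$ and $Q=M^{-1}\sum_jP_j^{\otimes n}$. By (P2) and the independence of $U_i$ and $U_j$, we have $E_{\bar P}[L_iL_j]=1$ for $i\ne j$. Therefore
$$\chi^2(Q,\bar P^{\otimes n})\le\frac{(1+\varepsilon^2)^n-1}{M}\le\frac1{100},$$
and the total variation distance is at most $1/20$.

Either target equals $-\tau$ under every $P_j$. By (P3), it is $O(\tau h)$ under $\bar P$. Le Cam's inequality bounds the maximal risk from below by half the separation times one minus the total variation distance. The risk is thus $\gtrsim\tau\asymp\varepsilon^\kappa$.

For the other term, add $\lambda\min(\varepsilon,n^{-1/2})$ to $\bar\mu_1$. The resulting law lies in $\mathcal N(\bar P,\varepsilon)$ and has $\chi^2$ divergence $O(\lambda^2/n)$ from $\bar P$. Le Cam's inequality applies again.

**Part (b).** Reduce $A$, if necessary, so that $\tau\le\lambda(nh)^{-1/2}$ and $\tau\asymp\min\{\varepsilon^\kappa,(nh)^{-1/2}\}$. Let $P^\circ$ have $\Pi=Z_0$ and $\mu_1=\mu_0=\bar\mu_0$. This law has constant effect zero.

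By (P3), $\chi^2(P^\circ,\bar P)\lesssim\tau^2h$. Hence $P^\circ\in\mathcal N(\bar P,\varepsilon)$, and for small $\lambda$ the $n$-fold products of $P^\circ$ and $\bar P$ are within $1/4$ in total variation. Comparing $(P^\circ)^{\otimes n}$ with $Q$ gives a risk $\gtrsim\tau$. The claim follows because $h\le\varepsilon^{1/b}$ in both designs.

**Part (c).** Put $\bar G=E_{\bar P}[G\mid\Phi]$ and $u=E_P[G\mid\Phi]-\bar G$. Since $E_{\bar P}[(G-\bar G)u]=0$,
$$E_Pu^2=E_P[(G-\bar G)u]=E_{\bar P}\big[(dP/d\bar P-1)(G-\bar G)u\big]\le\varepsilon\|u\|_{L^2(\bar P)}\le\sqrt2\,\varepsilon\|u\|_{L^2(P)} .\qquad\square$$

### A.2 Proofs of Theorem 1 and the corollaries

The upper bound in Theorem 1 is Theorem 3. For the lower bound, let $T$ be $Z_0$ rounded to a grid of mesh $\varepsilon$, and compute $\hat m$ and $\hat k$ exactly under $\bar P$.

For $P\in\mathcal N(\bar P,\varepsilon)$, Theorem 2(c) bounds the first two terms of (1) by $O(\varepsilon^2)$. The third is at most the expected conditional Kullback–Leibler divergence of $k$ from $\hat k$. This is at most $\mathrm{KL}(P,\bar P)\le\chi^2(P,\bar P)$. Hence $\operatorname{err}(\hat\eta,P)\le C\varepsilon$ on the whole neighborhood. Replacing $\varepsilon$ by $\varepsilon/C$ and applying Theorem 2(a) proves Theorem 1.

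Corollary 1 follows from Theorem 1. For constant effects, use Theorem 2(b) with the same learners, and note that $\varepsilon_n^{-1/(2b)}\to\infty$.

For Corollary 2, use Design II with $\varepsilon=n^{-3/10}$, so that $h=\varepsilon^{1/2}$ and $\nu=\lambda\varepsilon$. Take $A=\lambda h$, $\hat\pi=Z_0$, $\hat\mu_d=\bar\mu_d$ and $\hat p_d=1/2$. Under $P^\circ,P_1,\dots,P_M$, the three errors are $O(h\sqrt\nu)$, $O(A\sqrt\nu)$ and $O(\nu)$, and so all are $O(\varepsilon)$. Moreover, $\tau\asymp n^{-9/20}=o((nh)^{-1/2})$. The proof of Theorem 2(b) gives a risk $\gtrsim\tau$. $\square$

## B Proofs of the upper bounds

### B.1 Auxiliary results

Fix $d$ and $w$, and write $q=q_d$, $p=p_d$ and $\alpha=\alpha_d$, with the same convention for estimates. In this subsection we condition on $X=x$.

Let $s^2=s(x)^2$ be the right side of (1) with all expectations taken given $X=x$. Then $s\le2$ and $E\,s(X)^2=\operatorname{err}^2$. Also $s>0$, because $T$ is discrete and $\Pi$ is continuous. Put
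$$\delta=\Pi-T,\qquad F(dv)=f\,dv,\qquad F_d=p_dF .$$
Let $\|\cdot\|_I$ and $\|\cdot\|_J$ be Lebesgue $L^2$ norms. By Assumption 2,
$$\|u\|_I^2\asymp E\,u(\Pi)^2\asymp E[D_du(\Pi)^2].$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/3,1/3]$, vanishes outside $(-2/3,2/3)$ and satisfies $\sum_j\varphi(\cdot-j)=1$. For knots $v_j=v_0+jh$ with $0<h\le c$, put $\varphi_j=\varphi((\cdot-v_j)/h)$.

**Lemma 1 (local smoothing).** *Let $a>0$ and $\|u\|_{C^a}\lesssim1$, and let $I\subset J$ be an interval of length at least $c$. There are polynomials $u_j$ of degree less than $a$ such that $u_h=\sum_j\varphi_ju_j$ satisfies:*

*(i) $|u-u_h|\lesssim h^a$ on $I$, and $|u_h|+h|u_h'|\lesssim1$ on $J$;*

*(ii) $\|u_h\|_J+h\|u_h'\|_J\lesssim\|u\|_I+h^a$;*

*(iii) almost everywhere on $I$, $|u'-u_h'|\lesssim h^{a-1}$ if $a\ge1$, and $|u_h''|\lesssim h^{a-2}$ if $1\le a\le2$.*

*Proof.* If the support of $\varphi_j$ meets $I$, let $u_j$ be the Taylor polynomial of $u$ of degree $\lceil a\rceil-1$ at a point of the intersection. Otherwise put $u_j=0$.

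Within distance $O(h)$ of the expansion point, $|u-u_j|\lesssim h^a$, and $|u'-u_j'|\lesssim h^{a-1}$ if $a\ge1$. Parts (i) and (iii) follow from $\sum_j\varphi_j=1$ and $\sum_j\varphi_j'=\sum_j\varphi_j''=0$.

For (ii), choose an interval $I_j\subset I$ of length $h$ that contains the expansion point. Equivalence of norms on polynomials of bounded degree gives, after rescaling,
$$\|\varphi_ju_j\|_J+h\|(\varphi_ju_j)'\|_J\lesssim\|u_j\|_{I_j}\lesssim\|u\|_{I_j}+h^{a+1/2}.$$
Square and sum over the $O(1/h)$ relevant indices, using the bounded overlap of the intervals. $\square$

**Lemma 2 (first-stage error).** *We have $E|u(T)-u(\Pi)|\lesssim s\|u\|_H$, $\sum_{d,t}|\hat k-k|\le2s$ and $\|\hat K_d-F_d\|_*\lesssim s$.*

*Proof.* Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $u'1_J$. Then $|u(T)-u(\Pi)|\le|\delta|\mathcal M(\Pi)$. The first claim follows from Cauchy–Schwarz, the bound $f\le1/c$ and the maximal inequality $\|\mathcal M\|_{L^2}\lesssim\|u'\|_J$.

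The second claim follows from Cauchy–Schwarz. The third follows from the first two and $\|u\|_\infty\lesssim\|u\|_H$. $\square$

**Lemma 3 (outcome function).** *We have $\|\hat q-q\|_I\lesssim s$ and $\|\hat q'-q'\|_I\lesssim s^{1-1/\beta}$.*

*Proof.* Since $m(d,T)=E[q(\Pi)\mid D=d,T]$ and $q$ is Lipschitz, $\sum_tk(\hat m-q)^2\lesssim s^2$.

The inequality $\hat k\le2k+2(\sqrt{\hat k}-\sqrt k)^2$ and its counterpart with $k$ and $\hat k$ exchanged allow us to switch between these weights in sums of bounded squares. Each switch costs a factor two and an additive $O(s^2)$.

By minimality, $\sum_t\hat k(\hat m-\hat q)^2\lesssim s^2$. It follows that $E[D_d(\hat q-q)^2(T)]\lesssim s^2$. Lipschitz continuity lets us replace $T$ by $\Pi$, which proves the first claim.

Lemma 1 now gives $\|\hat q'-q'\|_I\lesssim s/h+h^{\beta-1}$. Take $h=c(s/2)^{1/\beta}$. $\square$

Define the imbalance of the fitted weights by
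$$B(u)=E\big[\{D_d\hat\alpha(T)-w(\Pi)\}u(\Pi)\big]=E\big[D_d\{\hat\alpha(T)-\alpha(\Pi)\}u(\Pi)\big].$$

**Lemma 4 (weights of Step 2(a)).** *For Lipschitz $u$,*
$$|B(u)|\lesssim(s+\varepsilon)(\|u\|_I+\|u'\|_I).$$
*Moreover, $E[D_d\hat\alpha(T)^2]\le E[D_d\alpha(\Pi)^2]+O(s+s^2/\varepsilon^2)$.*

*Proof.* For every candidate $\tilde\alpha$, Lemma 2 gives
$$\int u\,d(\tilde\alpha\hat K_d-w\hat K)=E[D_d\tilde\alpha(T)u(T)]-E[(wu)(\Pi)]+O(s\|u\|_H). \tag{4}$$

Consider the candidate $\bar\alpha(T)=E[\alpha(\Pi)\mid D=d,T]$. It satisfies
$$E[D_d\bar\alpha(T)u(T)]=E[D_d\alpha(\Pi)u(T)]=E[(wu)(\Pi)]+O(s\|u\|_H).$$
By (4) and Jensen's inequality, the criterion at $\bar\alpha$ is at most
$$O(s^2)+\varepsilon^2\{E[D_d\alpha(\Pi)^2]+O(s)\}.$$
Minimality yields the second claim, as well as $\|\hat\alpha\hat K_d-w\hat K\|_*\lesssim s+\varepsilon$.

Applying (4) to $\hat\alpha$ and using Lemma 2 gives $|B(u)|\lesssim(s+\varepsilon)\|u\|_H$. Since $B(u)$ depends only on the restriction of $u$ to $I$, we may extend that restriction by constants on either side. This extension has $\|u\|_H\lesssim\|u\|_I+\|u'\|_I$. $\square$

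**Lemma 5 (weights of Step 2(b)).** *We have $\|F_d^*-F_d\|_*\lesssim s$ for both $d$, and $\|\hat\alpha-\alpha\|_I\lesssim s/h+h^\gamma$ for every $h\le c$. Moreover, $\|\hat\alpha(T)-\alpha(\Pi)\|_2\lesssim s^{\gamma/(1+\gamma)}$.*

*Proof.* The true interval, density and scores are feasible in Step 2(b), so Lemma 2 gives the first claim.

In this case $\gamma>0$. Put $u=p^*-p$ and $F^*=F_0^*+F_1^*$. Let $u_h$ come from Lemma 1 on $I$, and let $p_h^*$ come from Lemma 1 on $J$. Then
$$\int u_hu\,dF=\int u_h(p^*-p_h^*)\,d(F-F^*)+\int u_hp_h^*\,d(F-F^*)+\int u_h\,d(F_d^*-F_d).$$
The first term on the right is $O(h^\gamma\|u_h\|_J)$. The other two are $O\{s(\|u_h\|_J/h+\|u_h'\|_J)\}$. The left side is at least $c\|u\|_I^2-O(h^\gamma\|u\|_I)$. By Lemma 1(ii),
$$\|u\|_I^2\lesssim(s/h+h^\gamma)(\|u\|_I+h^\gamma).$$
Hence $\|u\|_I\lesssim s/h+h^\gamma$. The second claim follows because $|\hat\alpha-\alpha|\lesssim|u|$.

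For the last claim, take $h=c(s/2)^{1/(1+\gamma)}$ and use $|\hat\alpha(T)-\hat\alpha(\Pi)|\lesssim|\delta|^{\min(\gamma,1)}$. $\square$

**Lemma 6 (smoothing in Step 3).** *Let $\beta<\min(2,1+\gamma)$. Choose $h$ between $\frac12\varepsilon^{2/(2+\gamma)}$ and $\varepsilon^{2/(2+\gamma)}$, and choose $v_0$, so that both endpoints of $I^*$ are knots. From $\hat q$ and $F_d^*$ one can construct a smooth $g$ such that $r=\hat q-g$ satisfies*
$$|r|\lesssim h^\beta,\qquad |r'|\lesssim h^{\beta-1},\qquad |g''|\lesssim h^{\beta-2}\quad\text{on }J,$$
*and $\int\varphi_j\ell\,r\,dF_d^*=0$ for every $j$ and every polynomial $\ell$ of degree less than $\gamma$.*

*Proof.* Let $g_0$ be the smoothing of $\hat q$ from Lemma 1 on $J$. Fix a smooth $\tilde\varphi$ that is positive on $(-1/3,1/3)$ and zero elsewhere, and put $\tilde\varphi_j=\tilde\varphi((\cdot-v_j)/h)$.

For each $v_j\in I^*$, let $\ell_j$ be the polynomial of degree less than $\gamma$ that solves
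$$\int\tilde\varphi_j\ell_j\ell\,dF_d^*=\int\varphi_j(\hat q-g_0)\ell\,dF_d^*\quad\text{for all such }\ell .$$
At least half of the support of $\tilde\varphi_j$ lies in $I^*$, where $F_d^*$ has density at least $c^2$. In the basis of powers of $(v-v_j)/h$, the Gram matrix therefore has smallest eigenvalue $\gtrsim h$. The right sides are $O(h^{1+\beta})$, so the coefficients of $\ell_j$ are $O(h^\beta)$.

Set $g=g_0+\sum_{v_j\in I^*}\tilde\varphi_j\ell_j$. The three bounds follow from Lemma 1 and the bound on the coefficients. For $v_j\in I^*$, the moment conditions hold because $\varphi_j\tilde\varphi_i=1\{i=j\}\tilde\varphi_j$. For every other knot, $\varphi_j$ vanishes on $I^*$. $\square$

### B.2 Proof of Theorem 3

Write $R_u=u(\Pi)-u(T)-u'(T)\delta$. We have $E[S\mid W]=\Pi$ and $D_dE[SY\mid W]=D_dq(\Pi)$. The bias given $X=x$ is therefore
$$B(q-g)+E[D_d\hat\alpha(T)R_g-R_{wg}]+E[D_d\hat e(T)\delta]. \tag{5}$$
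We bound (5) and then average over $X$, using $E\,s(X)^a\le\varepsilon^a$ for $0\le a\le2$.

**Case 1: $\beta\ge1+\gamma$.** Here $g=\hat q$ and $\hat e=0$. By Lemmas 3 and 4, the first term of (5) is $O\{(s+\varepsilon)s^{1-1/\beta}\}$. The Taylor remainders contribute $O(s^{\min(\beta,2)})$, and $\min(\beta,2)\ge2-1/\beta$. The bias is thus $O(\varepsilon^{2-1/b})$.

**Case 2: $2\le\beta<1+\gamma$.** Again $g=\hat q$ and $\hat e=0$. Cauchy–Schwarz and Lemmas 3 and 5 give
$$|B(q-\hat q)|\lesssim s^{1+\gamma/(1+\gamma)}=s^{2-1/b}. \tag{6}$$
The Taylor remainders contribute $O(s^2)$. The bias is again $O(\varepsilon^{2-1/b})$.

**Case 3: $\beta<\min(2,1+\gamma)$.** Take $h$ and $r$ from Lemma 6, so that $\varepsilon^2\asymp h^{2+\gamma}$. We have $B(q-g)=B(q-\hat q)+B(r)$, and (6) still holds. The Taylor remainders contribute $O(h^{\beta-2}s^2)$.

With $u=\hat\alpha-\alpha$, what remains of (5) is
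$$\int ur\,dF_d+E\Big[D_d\big(\{\hat\alpha(T)-\hat\alpha(\Pi)\}r(\Pi)+\hat e(T)\delta\big)\Big]. \tag{7}$$

For the integral, apply Lemma 1 to $u$ on $I$, with $a=\gamma$ and the knots of Lemma 6. The moment conditions give $\int u_hr\,dF_d^*=0$. Hence, by Lemmas 1, 5 and 6,
$$\begin{aligned}\Big|\int ur\,dF_d\Big|&\lesssim h^{\beta+\gamma}+\Big|\int u_hr\,d(F_d-F_d^*)\Big|\lesssim h^{\beta+\gamma}+s\|u_hr\|_H\\&\lesssim h^{\beta+\gamma}+s\,h^{\beta-1}(s/h+h^\gamma)\lesssim h^{\beta+\gamma}+h^{\beta-2}s^2 .\end{aligned}$$

For the expectation in (7), suppose first that $\gamma\le2$. Then $\hat e=0$, and the term is $O(h^\beta s^{\min(\gamma,1)})$. Its average over $X$ is $O(h^{\beta+\gamma})$, because $\min(\gamma,1)\ge2\gamma/(2+\gamma)$.

If $\gamma>2$, then $\hat e=\hat\alpha'r$. Expanding $\hat\alpha$ shows that the term equals
$$E\big[D_d\hat\alpha'(T)\,\delta\,\{r(T)-r(\Pi)\}\big]+O(s^2)=O(s^2).$$

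After averaging, the bias in Case 3 is $O(\varepsilon^{2-1/b}+h^{\beta+\gamma})=O(\varepsilon^\kappa)$.

In all three cases $\hat\psi_d$ is uniformly bounded, so its sample mean has standard deviation $O(n^{-1/2})$. The denominator of $\hat\Delta_{S=1}$ is at least $c$ and estimates $E[S]\ge c$ with mean absolute error $O(n^{-1/2})$. This proves the risk bounds. $\square$

### B.3 Proof of Theorem 4

Condition on the training data of one fold. With probability tending to one, $\operatorname{err}\le\varepsilon_n$, and Theorem 3 then bounds the bias by $O(\varepsilon_n^\kappa)=o(n^{-1/2})$. By Chebyshev's inequality, it remains to show that $\|\hat\psi_d-\psi_d\|_2=o_P(1)$. All factors in the score are bounded, so we may treat them separately. Expectations now include the average over $X$.

We have $T\to\Pi$ in $L^2$. Since $\beta>1$, Lemma 3 and the Hölder continuity of $\hat q'$ give $\hat q(T)\to q(\Pi)$ and $\hat q'(T)\to q'(\Pi)$ in $L^2$. By Lemma 6, $g-\hat q$, $g'-\hat q'$ and $\hat e$ tend to zero uniformly. Under Step 2(b), Lemma 5 gives convergence of the weights.

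Under Step 2(a), expanding the square and using Lemma 4 gives
$$E\big[D_d\{\hat\alpha(T)-\alpha(\Pi)\}^2\big]\le O(\operatorname{err}+\operatorname{err}^2/\varepsilon_n^2)+2E|B(\alpha)| .$$
The first term is $o_P(1)$. For the second, let $\alpha^{(y)}(x,\cdot)$ be the convolution of $\alpha(x,\cdot)1_J$ with a smooth kernel of bandwidth $y$. By Lemma 4,
$$E|B(\alpha)|\lesssim\varepsilon_n/y+E|\alpha-\alpha^{(y)}|(X,\Pi).$$
Let $n\to\infty$ and then $y\to0$. The last term vanishes by the Lebesgue differentiation theorem and dominated convergence.

This proves the linear expansion. The central limit theorem and the delta method give asymptotic normality. Boundedness and $L^2$ convergence of the scores give consistency of the sample variances. $\square$
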